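# A short proof of Audibert's PAC-Bayesian bound for aggregated least square estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Audibert (2004) bounded the excess risk of any mixture of regression functions in terms of its empirical excess risk, its empirical variance and its Kullback–Leibler divergence from a prior. We prove this theorem in about a page, under the original assumptions. Its core is a second order Taylor inequality whose exponential factor is cancelled by the curvature of the square loss. The proof gives the published constants, allows a smaller one, and halves the failure probability.

We then recover, with the same constants, the oracle inequality which adapts between the rates $(\log d)/N$ and $\sqrt{(\log d)/N}$. For a slightly different estimator, these rates follow without any deviation bound for the variance.

**Résumé**

Nous donnons une preuve courte de la borne PAC-bayésienne d'Audibert pour l'agrégation en régression quadratique, sous les hypothèses d'origine et sans perte dans les constantes. Elle repose sur une compensation entre le reste de Taylor et la courbure de la perte. Nous en déduisons l'inégalité d'oracle adaptative associée.

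*MSC:* primary 62G08; secondary 94A17

*Keywords:* Convex aggregation; PAC-Bayesian bounds; Oracle inequalities

## 1. Introduction

Under the square loss, a mixture of regression functions predicts better than its components do on average, and the gain is their variance. Audibert [1] turned this identity into a PAC-Bayesian bound, in the line of McAllester [10] and Catoni [2]. His main theorem [1, Theorem 4.1] holds for all mixtures at once and allows infinite models and unbounded noise. Minimizing the bound gives an adaptive oracle inequality [1, Theorem 4.5].

Related results have appeared since. Lacasse et al. [6] and Masegosa et al. [9] bound second order quantities for majority votes. For bounded outputs, Lecué [8] has shown that empirical risk minimization attains the minimax rate of convex aggregation [12,14], and Mourtada, Vaškevičius and Zhivotovskiy [11] have obtained localized bounds for an estimator of the type introduced in [1]. These results do not contain Audibert's theorem, and the simplest proof of it that we know is the original one.

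That proof uses a Bernstein-type lemma, a sub-exponential lemma based on moment bounds and Hölder's inequality, a lemma combining the two after recentring, and another Bernstein-type estimate for the variance. Two separate deviation arguments follow.

We keep three ideas from [1]: the variance decomposition, the expression of the variance through pairs of functions, and the integration of the noise before the input. We dispense with the deviation lemmas. The usual Lipschitz bound $2|u|$ on a difference of square losses can be improved to $2|u|-u^2$. With this extra term, Taylor's inequality suffices for the loss and nothing has to be centred. The variance needs only a chord of the exponential, and one application of Markov's inequality concludes.

Section 2 gives the assumptions and Section 3 the results. All proofs are in Section 5, and none relies on a result from the works cited.

## 2. Framework

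Let $(X_i,Y_i)_{i=1}^N$ be independent copies of a pair $(X,Y)$ with values in $\mathcal X\times\mathbb R$. We write $\mathbb E$ for the expectation over $(X,Y)$ and $\bar{\mathbb E}$ for the average over the sample. The expected and empirical risks are
$$R(f)\triangleq\mathbb E[Y-f(X)]^2,\qquad r(f)\triangleq\bar{\mathbb E}[Y-f(X)]^2 .$$

The model is $\mathcal R\triangleq\{f_\theta:\theta\in\Theta\}$, where $(\theta,x)\mapsto f_\theta(x)$ is measurable. Let $\mathcal M^1_+(\Theta)$ be the set of probability distributions on $\Theta$, and fix a prior $\pi$ in it. The Kullback–Leibler divergence is $K(\rho,\pi)\triangleq\mathbb E_\rho\log\frac{d\rho}{d\pi}$ if $\rho\ll\pi$, and $+\infty$ otherwise. Each $\rho$ defines a mixture $f_\rho\triangleq\mathbb E_{\rho(d\theta)}f_\theta$. As in [1], $\tilde f=f_{\tilde\rho}$ denotes a mixture of smallest expected risk.

Let $f^*(x)\triangleq\mathbb E(Y\mid X=x)$. We make the two assumptions of [1]: for some positive $B$, $\alpha$, $M$ and all $x\in\mathcal X$,
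$$|f(x)-g(x)|\le B\quad\text{for all }f,g\in\mathcal R\cup\{f^*\},\tag{2.1}$$
$$\mathbb E\big(e^{\alpha|Y-f^*(X)|}\mid X=x\big)\le M.\tag{2.2}$$
By averaging, (2.1) extends to mixtures.

Introduce $V(\rho)\triangleq\mathbb E\operatorname{Var}_{\rho(d\theta)}f_\theta(X)$ and $\bar V(\rho)\triangleq\bar{\mathbb E}\operatorname{Var}_{\rho(d\theta)}f_\theta(X)$. Both are at most $B^2/4$. Expanding the squares gives
$$\mathbb E_\rho R(f_\theta)=R(f_\rho)+V(\rho),\qquad \mathbb E_\rho r(f_\theta)=r(f_\rho)+\bar V(\rho).\tag{2.3}$$
Throughout, $0<\varepsilon<1$.

## 3. Aggregated estimators

### 3.1. PAC-Bayesian bound on the excess risk

For $0<\lambda<\alpha B/2$, introduce
$$A(\lambda)\triangleq\frac{8M}{(\alpha B-2\lambda)^2e^2},\qquad G_0(\lambda)\triangleq A(\lambda)+2,\qquad G_1(\lambda)\triangleq A(\lambda)+\frac{e^{2\lambda}-1-2\lambda}{\lambda^2}.$$
These functions are increasing and $G_0<G_1$. In all that follows, $G$ may be either $G_0$ or $G_1$. We call $\lambda$ *admissible* when $0<\lambda<\alpha B/2$ and $\lambda G(\lambda)<1$. Set
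$$H(\lambda)\triangleq\frac1{1-\lambda G(\lambda)},\qquad h(\beta)\triangleq\frac{\beta}{e^\beta-1}.$$

**Theorem 3.1.** *Let $\lambda$ be admissible and $\beta>0$. With probability at least $1-\varepsilon$, every $\rho\in\mathcal M^1_+(\Theta)$ satisfies*
$$\begin{aligned}R(f_\rho)-R(\tilde f)\le{}&H(\lambda)\big[r(f_\rho)-r(\tilde f)\big]+\big[H(\lambda)-h(\beta)\big]\bar V(\rho)\\&+\frac{B^2H(\lambda)}{N\lambda}\big[K(\rho,\pi)+\log(\varepsilon^{-1})\big]+\frac{B^2h(\beta)}{2N\beta}\big[2K(\rho,\pi)+\log(\varepsilon^{-1})\big].\end{aligned}\tag{3.1}$$

**Proof.** See Section 5.1. □

**Remark 3.1.** Theorem 4.1 of [1] is the case $G=G_1$, with probability $1-2\varepsilon$. The function $h$ is written there as $1/[1+\beta g(\beta)]$, with $g(\beta)=(e^\beta-1-\beta)/\beta^2$. Since (3.1) holds for all $\rho$ simultaneously, $\rho$ may depend on the sample.

The parameters may depend on the sample too. Let $\mathbb B(\rho,\lambda,\eta,\beta,\zeta)$ be the right-hand side of (3.1) with the first $\varepsilon$ replaced by $\eta\varepsilon$ and the second by $\zeta\varepsilon$. Take countable families of admissible $\lambda_i$ and of positive $\beta_j,\eta_i,\zeta_j$, with $\sum_i\eta_i=\sum_j\zeta_j=1$. Define
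$$\mathbb B(\rho)\triangleq\kappa B^2\wedge\inf_{i,j}\mathbb B(\rho,\lambda_i,\eta_i,\beta_j,\zeta_j),\qquad\kappa\triangleq1+\frac{4M}{(e\alpha B)^2}.$$
The next statement covers Theorem 4.2 and Corollary 4.3 of [1].

**Corollary 3.2.** *With probability at least $1-2\varepsilon$, every $\rho\in\mathcal M^1_+(\Theta)$ satisfies $R(f_\rho)-R(\tilde f)\le\mathbb B(\rho)$.*

**Proof.** See Section 5.2. □

### 3.2. Adaptive aggregating procedures

#### 3.2.1. Minimizing the bound

Define $\kappa_1$ and $\kappa_2$ by $H(\kappa_1)=2$ and $h(\kappa_2)=1/2$, and let
$$L_1\triangleq2\vee\log_4\frac{4\kappa_1N}{\log(\varepsilon^{-1})},\qquad L_2\triangleq2\vee\log_4\frac{8\kappa_2N}{\log(\varepsilon^{-1})}.$$
We use the parameter families of [1]:
$$\lambda_i=\kappa_12^{-i},\quad\eta_i=\frac1{\lfloor L_1\rfloor}\quad(0\le i<\lfloor L_1\rfloor),\qquad\beta_j=\kappa_22^{-j},\quad\zeta_j=\frac1{\lfloor L_2\rfloor}\quad(0\le j<\lfloor L_2\rfloor).$$
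For $G=G_1$, the following is Theorem 4.5 of [1].

**Theorem 3.3.** *With probability at least $1-2\varepsilon$, every minimizer $\hat\rho$ of $\mathbb B(\rho)$ satisfies*
$$R(f_{\hat\rho})-R(\tilde f)\le2\sqrt{\mathcal C_1\bar V(\tilde\rho)}+6\sqrt{\mathcal C_2\bar V(\tilde\rho)}+2\mathcal C_1+2\mathcal C_2,\tag{3.2}$$
*where*
$$\mathcal C_1\triangleq B^2\,\frac{K(\tilde\rho,\pi)+\log(L_1\varepsilon^{-1})}{\kappa_1N},\qquad\mathcal C_2\triangleq B^2\,\frac{2K(\tilde\rho,\pi)+\log(L_2\varepsilon^{-1})}{8\kappa_2N}.$$

**Proof.** See Section 5.3. □

Suppose that $\pi$ is uniform on $d$ functions, with $\log d\le N$. Then $K(\tilde\rho,\pi)\le\log d$. For fixed $\varepsilon$, and up to $\log\log N$ terms, the bound is at most of order $\sqrt{(\log d)/N}$. If $\tilde f\in\mathcal R$, we may take a Dirac mass for $\tilde\rho$, and the order drops to $(\log d)/N$.

#### 3.2.2. A procedure with a single temperature

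If only these rates are wanted, both the variance bound and the grids can be dropped. For $\rho\in\mathcal M^1_+(\Theta)$ and an integer $m\ge1$, introduce
$$\mathcal C(\rho)\triangleq B^2\,\frac{K(\rho,\pi)+\log2}{\kappa_1N},\qquad\mathcal Q(\rho,m)\triangleq r(f_\rho)+\frac{\bar V(\rho)}m+m\,\mathcal C(\rho).$$

**Theorem 3.4.** *With probability at least $1-\varepsilon$, every minimizer $(\hat\rho,\hat m)$ of $\mathcal Q$ satisfies*
$$R(f_{\hat\rho})-R(\tilde f)\le4\sqrt{\mathcal C(\tilde\rho)\bar V(\tilde\rho)}+2\,\mathcal C(\tilde\rho)+\frac{2B^2\log(\varepsilon^{-1})}{\kappa_1N}.\tag{3.3}$$

**Proof.** See Section 5.4. □

**Remark 3.2.** The bound (3.3) is at most twice (3.2). It has no $\log\log N$ term, and $\varepsilon$ stays outside the square root. Moreover, $\mathcal Q$ does not involve the unobservable $r(\tilde f)$, which affects the minimizer of $\mathbb B$ (see [1, Remark 4.2]).

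**Remark 3.3.** The proof uses Maurey's sampling argument [13], which is classical in convex aggregation [12,14]. Our use of it is closest to that of [8]. Applying a PAC-Bayesian bound to averages of independent draws is an idea of Langford, Seeger and Megiddo [7]. A trade-off between variance and complexity through the number of draws appears in Huang, Cheang and Barron [4]. For fixed $m$, the criterion $\mathcal Q$ has the form studied in [1, Section 4.2.2].

## 4. Conclusion

Audibert's bound follows from two inequalities for a single observation, (5.1) and (5.5) below. Each bounds an uncentred exponential moment by an affine function of the mean. The first carries all the assumptions on the noise and is enough, on its own, for the adaptive rates.

## 5. Proofs

Dividing $Y$ and all the functions by $B$ replaces $(B,\alpha)$ with $(1,\alpha B)$. It leaves $G$ unchanged and divides all risks, variances and bounds by $B^2$. We may therefore take $B=1$.

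### 5.1. Proof of Theorem 3.1

We omit the arguments $\lambda$ and $\beta$ of $A$, $G$, $H$ and $h$.

#### 5.1.1. First step: one observation

**Lemma 5.1.** *For any admissible $\lambda$ and any $\theta\in\Theta$, the excess loss $\ell_\theta\triangleq[Y-f_\theta(X)]^2-[Y-\tilde f(X)]^2$ satisfies*
$$\mathbb Ee^{-\lambda\ell_\theta}\le1-\frac\lambda H\,\mathbb E\ell_\theta.\tag{5.1}$$

**Proof.** We use Taylor's inequality
$$e^x\le1+x+\tfrac12x^2e^{|x|},\qquad x\in\mathbb R.\tag{5.2}$$
With all functions evaluated at $X$, put $u\triangleq f_\theta-\tilde f\in[-1,1]$ and $\xi\triangleq Y-f^*$. Then $\ell_\theta=\mu-2u\xi$, where
$$\mu\triangleq u^2-2u(f^*-\tilde f)=-u^2-2u(f^*-f_\theta).$$
By (2.1), the first expression is at least $u^2-2|u|$ and the second is at most $2|u|-u^2$. Hence
$$|\mu|\le2|u|-u^2.\tag{5.3}$$

We have $\mathbb E(\xi\mid X)=0$ and $\sup_{y\ge0}y^2e^{-(\alpha-2\lambda)y}=4/[(\alpha-2\lambda)e]^2$. So (5.2) and (2.2) give
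$$\mathbb E(e^{2\lambda u\xi}\mid X)\le1+2\lambda^2u^2\,\mathbb E(\xi^2e^{2\lambda|\xi|}\mid X)\le1+\lambda^2Au^2.$$
Since $A\le G-2$, it follows that
$$\mathbb E(e^{-\lambda\ell_\theta}\mid X)\le e^z,\qquad z\triangleq-\lambda\mu+\lambda^2(G-2)u^2.$$

Let $t\triangleq\lambda|u|$. From (5.3) and $\lambda G<1$,
$$|z|\le2t-2t^2-\lambda(1-\lambda G)u^2\le2t(1-t)\le2te^{-t}.$$
The exponential factor in Taylor's remainder now cancels: $\frac12z^2e^{|z|}\le2t^2e^{-2t}e^{2t}=2\lambda^2u^2$. Thus (5.2) gives $e^z\le1-\lambda\mu+\lambda^2Gu^2$, and since $\mathbb E\mu=\mathbb E\ell_\theta$,
$$\mathbb Ee^{-\lambda\ell_\theta}\le1-\lambda\,\mathbb E\ell_\theta+\lambda^2G\,\mathbb Eu^2.\tag{5.4}$$

Finally, $\tilde f+s(f_\theta-\tilde f)$ is a mixture for $0<s\le1$. Its excess risk, which equals $s\,\mathbb E\ell_\theta-s(1-s)\mathbb Eu^2$, is therefore nonnegative. Dividing by $s$ and letting $s\to0$ gives the standard inequality $\mathbb Eu^2\le\mathbb E\ell_\theta$, which turns (5.4) into (5.1). □

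For the variance, let $D_{\theta,\theta'}\triangleq[f_\theta(X)-f_{\theta'}(X)]^2\in[0,1]$. Bounding the exponential by its chord, as in [3], we get
$$\mathbb Ee^{\beta D_{\theta,\theta'}}\le1+(e^\beta-1)\,\mathbb ED_{\theta,\theta'}=1+\frac\beta h\,\mathbb ED_{\theta,\theta'}.\tag{5.5}$$

#### 5.1.2. Second step: change of measure

This step is the usual PAC-Bayesian argument [2,10,15], with Markov's inequality postponed to the end. Consider the functions of the sample
$$\Phi_\lambda\triangleq\mathbb E_{\pi}\exp\Big\{N\lambda\Big(\frac{\mathbb E\ell_\theta}H-\bar{\mathbb E}\ell_\theta\Big)\Big\},\qquad\Psi_\beta\triangleq\mathbb E_{\pi\otimes\pi}\exp\Big\{N\beta\Big(\bar{\mathbb E}D_{\theta,\theta'}-\frac{\mathbb ED_{\theta,\theta'}}h\Big)\Big\}.$$
Both have expectation at most $1$, by Fubini's theorem, independence, (5.1), (5.5) and $1+x\le e^x$. For a fixed sample, both exponents are bounded functions of the parameters, since $|\ell_\theta|\le1+2|\xi|$.

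We may assume that $K(\rho,\pi)<\infty$. For any bounded $F$, Jensen's inequality gives
$$\log\mathbb E_\pi e^F\ge\log\mathbb E_\rho e^{F-\log(d\rho/d\pi)}\ge\mathbb E_\rho F-K(\rho,\pi).$$
Applied to $\Phi_\lambda$, this reads
$$\mathbb E_\rho R(f_\theta)-R(\tilde f)\le H\big[\mathbb E_\rho r(f_\theta)-r(\tilde f)\big]+a\big[K(\rho,\pi)+\log\Phi_\lambda\big],\qquad a\triangleq\frac H{N\lambda}.\tag{5.6}$$
Apply it also to $\Psi_\beta$, with the distribution $\rho\otimes\rho$. Since $\mathbb E_{\rho\otimes\rho}D_{\theta,\theta'}=2\operatorname{Var}_\rho f_\theta(X)$ and $K(\rho\otimes\rho,\pi\otimes\pi)=2K(\rho,\pi)$, we get
$$-V(\rho)\le-h\bar V(\rho)+b\big[2K(\rho,\pi)+\log\Psi_\beta\big],\qquad b\triangleq\frac h{2N\beta}.$$
Add the two inequalities and use (2.3). For every sample and every $\rho$,
$$R(f_\rho)-R(\tilde f)\le H\big[r(f_\rho)-r(\tilde f)\big]+(H-h)\bar V(\rho)+(a+2b)K(\rho,\pi)+a\log\Phi_\lambda+b\log\Psi_\beta.\tag{5.7}$$
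By concavity of the logarithm and Markov's inequality, with probability at least $1-\varepsilon$,
$$a\log\Phi_\lambda+b\log\Psi_\beta\le(a+b)\log\frac{a\Phi_\lambda+b\Psi_\beta}{a+b}\le(a+b)\log(\varepsilon^{-1}).$$
This event does not depend on $\rho$, and on it (5.7) implies (3.1). □

### 5.2. Proof of Corollary 3.2

By Markov's inequality, with probability at least $1-2\varepsilon$, both $\sum_i\eta_i\Phi_{\lambda_i}$ and $\sum_j\zeta_j\Psi_{\beta_j}$ are at most $\varepsilon^{-1}$. Then $\Phi_{\lambda_i}\le(\eta_i\varepsilon)^{-1}$ and $\Psi_{\beta_j}\le(\zeta_j\varepsilon)^{-1}$ for all $i,j$, and we substitute these bounds in (5.7). The truncation at $\kappa$ is valid because $R(f_\rho)-R(\tilde f)\le R(f_\rho)-R(f^*)=\mathbb E(f_\rho-f^*)^2\le1$. □

### 5.3. Proof of Theorem 3.3

By Corollary 3.2 and $\mathbb B(\hat\rho)\le\mathbb B(\tilde\rho)$, it suffices to bound $\mathbb B(\tilde\rho)$ by the right-hand side of (3.2). We may assume that $K(\tilde\rho,\pi)<\infty$. Put $v\triangleq\bar V(\tilde\rho)\le1/4$, and write the grid points as $\lambda=\kappa_1x$ and $\beta=\kappa_2y$.

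Since $G$ is increasing, $\lambda G\le x/2$. Hence $H\le1+x$ and $H-1=\lambda GH\le(1+x)x/2$. The convex function $1/h$ goes from $1$ to $2$ on $[0,\kappa_2]$, so $1\le1/h\le1+y$ and $1-h\le y$. As $f_{\tilde\rho}=\tilde f$, we obtain $\mathbb B(\tilde\rho)\le S_1+S_2$, where
$$S_1\triangleq(1+x)\Big(\frac{xv}2+\frac{\mathcal C_1}x\Big),\qquad S_2\triangleq yv+\frac{4h\,\mathcal C_2}y.$$

Choose the largest $x$ and $y$ in the grids such that $x^2v\le2\mathcal C_1$ and $y^2v\le4\mathcal C_2$. They exist, because the smallest grid values satisfy
$$x^2v\le4^{1-L_1}\le\frac{\log(\varepsilon^{-1})}{\kappa_1N}\le\mathcal C_1,\qquad y^2v\le4^{1-L_2}\le\frac{\log(\varepsilon^{-1})}{2\kappa_2N}\le4\mathcal C_2.$$

If $x=1$, then $S_1=v+2\mathcal C_1\le\sqrt{2\mathcal C_1v}+2\mathcal C_1$. Otherwise, maximality places $w\triangleq x\sqrt{v/\mathcal C_1}$ in $[1/\sqrt2,\sqrt2]$, so that
$$S_1=\Big(\frac w2+\frac1w\Big)\sqrt{\mathcal C_1v}+\Big(\frac{w^2}2+1\Big)\mathcal C_1\le2\sqrt{\mathcal C_1v}+2\mathcal C_1.$$

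The first term of $S_2$ is at most $2\sqrt{\mathcal C_2v}$. The second equals $2\mathcal C_2$ if $y=1$. Otherwise $y^2v>\mathcal C_2$ by maximality, and it is at most $4\sqrt{\mathcal C_2v}$. Thus $S_2\le6\sqrt{\mathcal C_2v}+2\mathcal C_2$, which proves (3.2). □

**Remark 5.1.** In [1, Section 7.3], the case $E_2$ ends with an inequality of the form $C+3\sqrt{Cv}\le2C+2\sqrt{Cv}$. This requires $v\le C$, whereas $E_2$ is the event $C\le v$. The threshold $2\mathcal C_1$ used above avoids that step and shows that the stated constants are correct.

### 5.4. Proof of Theorem 3.4

For each $m$, consider the model made of the averages $(f_{\theta_1}+\dots+f_{\theta_m})/m$, with prior $\pi^{\otimes m}$. It satisfies (2.1) and has the same mixtures as $\mathcal R$, so $\tilde f$ is still a best mixture. Let $\Phi^{(m)}$ be the variable $\Phi_{\kappa_1}$ of this model. With probability at least $1-\varepsilon$, we have $\sum_{m\ge1}2^{-m}\Phi^{(m)}\le\varepsilon^{-1}$, and so $\log\Phi^{(m)}\le m\log2+\log(\varepsilon^{-1})$ for all $m$.

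The distribution $\rho^{\otimes m}$ has mixture $f_\rho$, empirical variance $\bar V(\rho)/m$ and divergence $mK(\rho,\pi)$. On the above event, (5.6), (2.3) and $V\ge0$ therefore give, for all $\rho$ and $m$,
$$R(f_\rho)-R(\tilde f)\le2\big[\mathcal Q(\rho,m)-r(\tilde f)\big]+\frac{2\log(\varepsilon^{-1})}{\kappa_1N}.$$
We may assume that $\mathcal C(\tilde\rho)<\infty$. Taking $\tilde m\triangleq1\vee\big\lceil\sqrt{\bar V(\tilde\rho)/\mathcal C(\tilde\rho)}\,\big\rceil$, we get
$$\mathcal Q(\hat\rho,\hat m)-r(\tilde f)\le\mathcal Q(\tilde\rho,\tilde m)-r(\tilde f)\le2\sqrt{\mathcal C(\tilde\rho)\bar V(\tilde\rho)}+\mathcal C(\tilde\rho),$$
and (3.3) follows. □
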